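# The Cost of Reusing the Sample in a Nonlinear Lagrange Algorithm for Stochastic Minimax Problems

Claude

*Autonomous unpublished manuscript*

In the sample average approximation version of the nonlinear Lagrange algorithm, the multiplier is computed from the same sample as the subproblem in which it is used. We ask how inaccurate the subproblem's solution can be when the multiplier depends arbitrarily on the sample. We treat $m$ convex Lipschitz losses with bounded noise and a common quadratic regularizer, with constants normalized to one. Let $N$ be the sample size, $\varepsilon=\ln(3m)/N$, $t$ the controlling parameter, and $\kappa\in[1,\infty]$ a Lipschitz constant of the gradients. In every dimension, the expected error is at most a constant times
$$\min\{\sqrt{\kappa\varepsilon},\,\varepsilon^{1/3}\}+\min\{\sqrt{\varepsilon/t},\,\varepsilon^{1/4}\}.$$
This is the exact worst-case order when $\varepsilon\le1$ and $m\ge\min\{\kappa^{3/2},N^{1/2}\}$. Function values at the computed points have expected error $O(\sqrt\varepsilon)$, even without smoothness. The upper bounds rest on a Gaussian width inequality for mixtures of monotone maps.

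## 1. Introduction

We study the stochastic minimax problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{i\in I}g_i(x),\qquad g_i(x)=\mathbb E[f_i(x,\omega)],\tag{1}$$
with $I=\{1,\dots,m\}$ and $m\ge2$. Let $\Gamma$ be the probability simplex in $\mathbb R^m$. For $u\in\Gamma$ and $t>0$, the nonlinear Lagrange function of Zhang and Tang [2] is
$$G(x,u,t)=t\ln\sum_{i\in I}u_ie^{g_i(x)/t}.\tag{2}$$
Alternating its minimization with a multiplier update gives a form of the exponential multiplier method [3].

He, Nie, and Wang [1] combined this method with sample average approximation (SAA). Replacing $g_i$ in (2) by $\hat g_{N,i}=N^{-1}\sum_{j=1}^Nf_i(\cdot,\omega^j)$ gives their function $\hat G_N$. One sample serves for all iterations, so the multiplier is correlated with the function being minimized. Their Theorem 6 shows that this is harmless as $N\to\infty$, provided that the multiplier converges to a deterministic vector.

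We ask what the correlation can cost at a finite sample size. Let $x(u,t)$ and $\hat x_N(u,t)$ minimize $G(\cdot,u,t)$ and $\hat G_N(\cdot,u,t)$. The largest error that a sample-dependent multiplier can produce is
$$R_N(t)=\sup_{u\in\Gamma}\|\hat x_N(u,t)-x(u,t)\|.\tag{3}$$

Classical SAA estimates [4, 5] use uniform convergence over a region of $\mathbb R^n$. This necessarily depends on $n$, even for convex Lipschitz losses [6, 7]. Stability arguments remove the dimension for a single strongly convex objective [6, 8] and for strongly convex–strongly concave saddle problems [9], but they concern one prescribed empirical problem. Bounds uniform over scalarization weights appear in multiobjective learning [10–12]. They involve the complexity of the hypothesis class or a parametric description of the objectives. We know of no earlier bound on (3) that is free of both dimension and smoothness and is logarithmic in $m$.

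Under the convexity and boundedness assumptions of Section 2, we prove
$$\mathbb ER_N(t)\le C\rho,\qquad \rho=\min\{\sqrt{\kappa\varepsilon},\varepsilon^{1/3}\}+\min\{\sqrt{\varepsilon/t},\varepsilon^{1/4}\},\qquad \varepsilon=\frac{\ln(3m)}N.\tag{4}$$
We also prove a matching worst-case lower bound when $\varepsilon\le1$ and $m\ge\min\{\kappa^{3/2},N^{1/2}\}$. For fixed $t$, a multiplier independent of the sample gives error $O(\varepsilon^{1/2})$. Thus, with many functions and no bound on smoothness, reusing the sample changes the worst-case exponent from $1/2$ to $1/3$. Function values suffer no such loss. Consequently, the sample version of the stopping test certifies optimality for (1) at all iterations at once, up to an error of mean $O(\sqrt\varepsilon)$.

Section 2 collects the assumptions and tools. Section 3 proves the upper bounds, Section 4 gives the matching examples, and Section 5 concludes.

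## 2. Preliminaries

The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices). We use the following assumptions.

(A1) $f_i(x,\omega)=\frac12\|x\|^2+\ell_i(x,\omega)$, where $\ell_i$ is measurable in $\omega$, and convex and $1$-Lipschitz in $x$.

(A2) $\ell_i(0,\omega)$ is integrable and differs from its mean by at most $1$.

(A3) $\omega^1,\omega^2,\dots$ are independent copies of $\omega$.

(A4) A number $\kappa\in[1,\infty]$ is given. If $\kappa<\infty$, every $\ell_i(\cdot,\omega)$ has a $\kappa$-Lipschitz gradient. If $\kappa=\infty$, no differentiability is required.

A regularizer $\frac\mu2\|x\|^2$ and a Lipschitz constant $L$ are covered by rescaling: measure $x$ in units of $L/\mu$, and measure function values and $t$ in units of $L^2/\mu$.

*Definition 1.* The *Gaussian width* of a nonempty bounded set $K\subset\mathbb R^d$ is $w(K)=\mathbb E\sup_{z\in K}\langle\gamma,z\rangle$, where $\gamma$ is standard normal. A map $T:K\to\mathbb R^d$ is *monotone* if $\langle T(z)-T(z'),z-z'\rangle\ge0$ for all $z,z'\in K$.

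**Lemma 2** (see [13–15]). *Let $\sigma$ be a vector of independent uniform signs. The following hold for nonempty bounded sets.*

(i) *If $\phi$ is a $b$-Lipschitz map from $K$ to a Euclidean space, then $w(\phi(K))\le b\,w(K)$.*

(ii) $\mathbb E\sup_{z\in K}\langle\sigma,z\rangle\le\sqrt{\pi/2}\,w(K)$.

(iii) *If $K_1,\dots,K_M\subset\{z:\|z\|\le b\}$, then $w(\bigcup_aK_a)\le\max_aw(K_a)+b\sqrt{2\ln M}$.*

(iv) *For a set $\mathcal A$ of matrices, $\mathbb E\sup_{A\in\mathcal A}\|A\sigma\|\le C(\sup_{A\in\mathcal A}\|A\|+w(\mathcal A))$.*

*Note.* Parts (i)–(iii) follow from the Sudakov–Fernique inequality, Jensen's inequality, and Gaussian concentration. Part (iv) combines the chaos inequality of Krahmer, Mendelson, and Rauhut [14] with Talagrand's majorizing measure theorem [15]. It is used only when $\kappa<\infty$.

Let $\lambda=(\lambda_1,\dots,\lambda_m)$ be a family of convex $1$-Lipschitz functions, and fix $u$ and $t$. The *solution pair* $(x,p)$ of $\lambda$ consists of the unique minimizer $x$ of
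$$\tfrac12\|\cdot\|^2+t\ln\sum_iu_ie^{\lambda_i(\cdot)/t}$$
and the vector $p\in\Gamma$ with $p_i\propto u_ie^{\lambda_i(x)/t}$. At $x$, this function has the same directional derivatives as $\frac12\|\cdot\|^2+\langle p,\lambda(\cdot)\rangle$. Hence $x$ also minimizes the latter function, and $\|x\|\le1$.

Write $p\wedge q$ for the coordinatewise minimum, and put
$$h(\delta)=\min\{\sqrt{2\delta},\ \delta/(2\sqrt t)\}.$$

**Lemma 3.** *Let $(x,p)$ and $(y,q)$ be the solution pairs of $\lambda$ and $\lambda'$ for the same $u,t$. Put $e=\lambda-\lambda'$ and $d=\|x-y\|$, and suppose that $\|e(x)\|_\infty,\|e(y)\|_\infty\le\delta$. Then*

(i) $d^2\le2\delta$;

(ii) $d^2\le\langle p\wedge q,\,e(y)-e(x)\rangle+h(\delta)^2$;

(iii) *$d\le\|x+\xi\|+h(\|e(x)\|_\infty)$ for every subgradient $\xi$ of $\langle p,\lambda'\rangle$ at $x$.*

*Proof.* Let $b=\|p-q\|_1\le2$. Pinsker's inequality, applied in both directions on the support of $u$, gives
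$$tb^2\le t\langle p-q,\ln p-\ln q\rangle=\langle p-q,\lambda(x)-\lambda'(y)\rangle.\tag{5}$$
Strong convexity at the two minimizers gives
$$d^2\le\langle p,\lambda(y)-\lambda(x)\rangle+\langle q,\lambda'(x)-\lambda'(y)\rangle.$$
Adding (5), we obtain
$$d^2+tb^2\le\langle p,e(y)\rangle-\langle q,e(x)\rangle\le\langle p\wedge q,e(y)-e(x)\rangle+b\delta.$$
The first inequality implies (i). The second implies (ii), because $b\delta-tb^2\le h(\delta)^2$.

For (iii), strong convexity at $y$ can be written as
$$d^2\le-\langle x,y-x\rangle-\langle q,\lambda'(y)-\lambda'(x)\rangle.$$
Add (5) and $0\le\langle p,\lambda'(y)-\lambda'(x)\rangle-\langle\xi,y-x\rangle$. The result is $d^2+tb^2\le d\|x+\xi\|+b\|e(x)\|_\infty$. Thus $d^2\le d\|x+\xi\|+h(\|e(x)\|_\infty)^2$, which implies (iii). □

We now recall Algorithm 5 of [1]. Its stopping test is printed there with $F$. We use the computable function $\hat F_N=\max_i\hat g_{N,i}$ instead.

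*Algorithm 4.*

*Step 1.* Take $t>0$ and $\hat u^{(0)}\in\Gamma$, and let $k=0$.

*Step 2.* Compute $\hat x^{(k)}=\hat x_N(\hat u^{(k)},t)$.

*Step 3.* Stop if $\Delta_k=\hat F_N(\hat x^{(k)})-\sum_i\hat u^{(k)}_i\hat g_{N,i}(\hat x^{(k)})$ is below the tolerance.

*Step 4.* Define $\hat u^{(k+1)}\in\Gamma$ by $\hat u_i^{(k+1)}\propto\hat u_i^{(k)}\exp(\hat g_{N,i}(\hat x^{(k)})/t)$. Increase $k$ and go to Step 2.

## 3. Error Bounds Uniform in the Multiplier

The convex hull of $m$ vectors of norm at most $B$ has Gaussian width at most $B\sqrt{2\ln m}$. We first show that the same bound holds when the vectors are replaced by monotone maps.

**Theorem 5.** *Let $K\subset\mathbb R^d$ be nonempty, and let $T_a:K\to\mathbb R^d$ be finitely many monotone maps with $\|T_a(z)\|\le B$. Let $\bar c_a\ge0$ have sum $M$. Suppose that every $z\in K$ satisfies*
$$z+\sum_ac_aT_a(z)=0\tag{6}$$
*for some probability vector $(c_a)$, depending on $z$, with $c_a\le\bar c_a$. Then $w(K)\le B\sqrt{2\ln M}$.*

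*Proof.* The set $K$ is bounded by (6). By monotone convergence along a countable dense subset, we may assume that it is finite. Let $C_z$ be the open cone of vectors $\gamma$ for which $z$ is the unique maximizer of $\langle\gamma,\cdot\rangle$ on $K$. These cones partition $\mathbb R^d$ up to a null set. Write $Z=z$ on $C_z$.

Fix $a$ and $s>0$. The translated cones $C_z+sT_a(z)$ are pairwise disjoint. Indeed, if $\gamma\in C_z$, $\gamma'\in C_{z'}$, and $z\ne z'$, then
$$\langle\gamma+sT_a(z)-\gamma'-sT_a(z'),\,z-z'\rangle\ge\langle\gamma,z-z'\rangle+\langle\gamma',z'-z\rangle>0.$$
Their Gaussian measures therefore sum to at most one. Changing variables in each cone gives
$$\mathbb E\exp\big(-s\langle\gamma,T_a(Z)\rangle-\tfrac12s^2\|T_a(Z)\|^2\big)\le1.$$
By (6) and the convexity of the exponential,
$$e^{s\,w(K)}\le\mathbb Ee^{s\langle\gamma,Z\rangle}\le\sum_a\bar c_a\,\mathbb Ee^{-s\langle\gamma,T_a(Z)\rangle}\le Me^{s^2B^2/2}.$$
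Taking logarithms and optimizing over $s$ completes the proof. □

*Remark 6.* Take the $T_a$ to be subgradient selections. It follows that the Pareto set of $m$ functions $\frac12\|x\|^2+\lambda_i(x)$, with $\lambda_i$ convex and $1$-Lipschitz, has width at most $\sqrt{2\ln m}$. Linear functions with orthonormal gradients show that the constant is asymptotically best possible. Geometric arguments for exponential moments of Gaussian suprema also appear in Vitale [16].

We next use symmetrization with a second sample, in a form suited to sample-dependent sets (compare [17]). Fix $\omega^1,\dots,\omega^{2N}$ and write $\ell_{ij}=\ell_i(\cdot,\omega^j)$. Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and set $\sigma_{N+j}=-\sigma_j$. Unless indicated otherwise, sums over $j$ now run to $2N$.

For $\theta\in[0,1]$, let $\mathcal N_\theta$ be the set of probability vectors $\nu\in\mathbb R^{2N}$ with $\theta/(2N)\le\nu_j\le1/N$. Define
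$$X(p,\nu)=\arg\min_x\Big\{\tfrac12\|x\|^2+\sum_{i,j}p_i\nu_j\ell_{ij}(x)\Big\},\qquad\mathcal P=\{X(p,\nu):p\in\Gamma,\ \nu\in\mathcal N_0\}.$$
The set $\mathcal P$ does not depend on $\sigma$, and it contains the weighted minimizers for every half of the pooled sample. Each $x=X(p,\nu)$ satisfies
$$x+\sum_{i,j}p_i\nu_j\xi_{ij}=0\quad\text{for some }\xi_{ij}\in\partial\ell_{ij}(x).\tag{7}$$
Fix one such representation for each $x\in\mathcal P$. Theorem 5, applied to the $2mN$ maps $x\mapsto\xi_{ij}$ with caps $\bar c_{ij}=1/N$, gives $w(\mathcal P)\le\sqrt{2\ln(2m)}$.

**Theorem 7.** *Assume (A1)–(A3). Let $\hat{\mathcal P}_N$ be the set of minimizers of the functions $\sum_ip_i\hat g_{N,i}$, $p\in\Gamma$. It contains every $\hat x_N(u,t)$, and*
$$V_N=\sup_{x\in\hat{\mathcal P}_N}\max_i|\hat g_{N,i}(x)-g_i(x)|$$
*satisfies $\mathbb EV_N\le11\sqrt\varepsilon$.*

*Proof.* The inclusion was shown before Lemma 3. Put
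$$\delta=\sup_{x\in\mathcal P}\max_i\Big|\frac1{2N}\sum_j\sigma_j\ell_{ij}(x)\Big|.\tag{8}$$
The map $\phi_i(x)=\frac12(\ell_{ij}(x)-\ell_{i,N+j}(x))_{j\le N}$ is $\sqrt N$-Lipschitz. By (A2), its norm on the unit ball is at most $2\sqrt N$. Lemma 2(i) and (iii) show that the union of the $2m$ sets $\pm\phi_i(\mathcal P)$ has width at most $3\sqrt{2N\ln(2m)}$. Lemma 2(ii) then gives
$$\mathbb E_\sigma\delta\le3\sqrt{\pi\varepsilon}\le5.5\sqrt\varepsilon.\tag{9}$$

By Jensen's inequality, $\mathbb EV_N$ does not decrease when $g_i$ is replaced by its average over $\omega^{N+1},\dots,\omega^{2N}$. Swap $\omega^j$ and $\omega^{N+j}$ for each $j\le N$ with $\sigma_j=-1$. This preserves the distribution, and the resulting supremum is at most $2\delta$. □

Lemma 3(i) and (9) would give only the rate $\varepsilon^{1/4}$ for solutions. To improve it, we bound the width of the loss *increments* between nearby minimizers. We treat these increments as dual variables and use the monotone operator of a saddle function [18].

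**Lemma 8.** *Let $0<\theta\le1/2$ and $r>0$. Let $\mathcal Z$ consist of all $z\in[-1,1]^{2N}$ for which there are $p,q\in\Gamma$, $\nu,\nu'\in\mathcal N_\theta$, and $0\le v\le p\wedge q$ such that $x=X(p,\nu)$ and $y=X(q,\nu')$ satisfy*
$$\|x-y\|^2\le\frac{2r}\theta,\qquad rz_j=\sum_iv_i\big(\ell_{ij}(y)-\ell_{ij}(x)\big)\quad\text{for all }j.\tag{10}$$
*Then $w(\mathcal Z)\le12N\sqrt{\varepsilon/(\theta r)}$.*

*Proof.* Put $\beta=\theta/(4N)$, and let $K$ be the set of all corresponding triples $(x,y,\sqrt{\beta r}\,z)$. For each triple, fix $p,q,\nu,\nu',v$. Also fix subgradients $\xi_{ij}$ at $x$ and $\eta_{ij}$ at $y$ as in (7). Define maps on $K$ by
$$S_i=\Big(\beta\sum_j(1-z_j)\xi_{ij},\ \ \beta\sum_j(1+z_j)\eta_{ij},\ \ -\sqrt{\beta/r}\,\big(\ell_{ij}(y)-\ell_{ij}(x)\big)_j\Big).$$
The three components have norms at most $\theta$, $\theta$, and $1$, so $\|S_i\|\le\sqrt{3/2}$.

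To see that $S_i$ is monotone, mark a second triple by tildes. Since $1\pm z_j$ and $1\pm\tilde z_j$ are nonnegative, the subgradient inequalities give
$$\langle(1-z_j)\xi_{ij}-(1-\tilde z_j)\tilde\xi_{ij},\,x-\tilde x\rangle\ge-(z_j-\tilde z_j)\big(\ell_{ij}(x)-\ell_{ij}(\tilde x)\big),$$
$$\langle(1+z_j)\eta_{ij}-(1+\tilde z_j)\tilde\eta_{ij},\,y-\tilde y\rangle\ge(z_j-\tilde z_j)\big(\ell_{ij}(y)-\ell_{ij}(\tilde y)\big).$$
After multiplication by $\beta$ and summation over $j$, the right sides cancel the contribution of the third component exactly.

Now set
$$a_{ij}=p_i\nu_j-\beta v_i(1-z_j),\qquad b_{ij}=q_i\nu'_j-\beta v_i(1+z_j).$$
Because $\nu_j,\nu_j'\ge2\beta$ and $v\le p\wedge q$, these numbers lie in $[0,1/N]$. Each of the families $(v_i)$, $(a_{ij})$, $(b_{ij})$ has sum at most one. Equations (7) and (10) yield
$$(x,y,\sqrt{\beta r}\,z)+\sum_iv_iS_i+\sum_{i,j}a_{ij}(\xi_{ij},0,0)+\sum_{i,j}b_{ij}(0,\eta_{ij},0)=0.$$

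This is (6) for the monotone maps $3S_i$, $3(\xi_{ij},0,0)$, $3(0,\eta_{ij},0)$, and $0$. Their coefficients are $v_i/3$, $a_{ij}/3$, $b_{ij}/3$, and the remaining mass, with caps $1/3$, $1/(3N)$, $1/(3N)$, and $1$. We may therefore take $B=4$ and $M=5m/3+1\le3m$.

Theorem 5 gives $w(K)\le4\sqrt{2N\varepsilon}$. Finally, $w(\mathcal Z)\le w(K)/\sqrt{\beta r}$ by Lemma 2(i), which gives the claim. □

**Theorem 9.** *Under (A1)–(A4), the bound $\mathbb ER_N(t)\le C\rho$ in (4) holds for all $n,N\ge1$, $m\ge2$, and $t>0$.*

*Proof.* We first compare half of the pooled sample with all of it. For $\theta\in[0,1]$, let
$$\nu_j^\theta=\frac{1+(1-\theta)\sigma_j}{2N},$$
so that $\nu^\theta\in\mathcal N_\theta$. Let $x_\theta(u)\in\mathcal P$ be the first member of the solution pair of the family $(\sum_j\nu^\theta_j\ell_{ij})_{i\in I}$. Thus $x_0$ uses a random half of the sample, and $x_1$ uses all $2N$ points. With $\delta$ as in (8), inequality (9) and Jensen's inequality give
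$$\mathbb E_\sigma h(\delta)\le4\min\{\varepsilon^{1/4},\sqrt{\varepsilon/t}\}.\tag{11}$$

(a) *A bound without smoothness.* Fix $0<\theta\le1/2$ and put $r=(\theta\varepsilon)^{1/3}$. Apply Lemma 3 to $x=x_\theta(u)$ and $y=x_{2\theta}(u)$. Here $e_i=\frac\theta{2N}\sum_j\sigma_j\ell_{ij}$, which is bounded by $\theta\delta$ on $\mathcal P$. Since $h(\theta\delta)^2\le\theta h(\delta)^2$, the distance $d=\|x-y\|$ satisfies
$$d^2\le2\theta\delta,\qquad d^2\le\langle p\wedge q,e(y)-e(x)\rangle+\theta h(\delta)^2.\tag{12}$$

If $d^2>2r/\theta$, the first inequality gives $d\le2\theta\delta/d\le\delta\sqrt{\theta/r}$.

Suppose instead that $d^2\le2r/\theta$, and also that $d>r$ and $d^2>2\theta h(\delta)^2$. Define
$$z_j=\frac1d\sum_i(p\wedge q)_i\big(\ell_{ij}(y)-\ell_{ij}(x)\big)\in[-1,1].$$
Then $z\in\mathcal Z$, with $v=(r/d)(p\wedge q)$. The second inequality in (12) gives $d\le(\theta/N)\langle\sigma,z\rangle$.

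Since $0\in\mathcal Z$, in every case and for every $u$ we have
$$d\le r+\sqrt{2\theta}\,h(\delta)+\delta\sqrt{\theta/r}+\frac\theta N\sup_{z\in\mathcal Z}\langle\sigma,z\rangle.$$
The set $\mathcal Z$ does not depend on $\sigma$, and the map $z\mapsto(z_j-z_{N+j})_{j\le N}$ is $\sqrt2$-Lipschitz. By Lemma 2, the last supremum has mean at most $\sqrt\pi\,w(\mathcal Z)$. Lemma 8, inequality (9), and the identity $\sqrt{\theta\varepsilon/r}=r$ now give
$$\mathbb E_\sigma\sup_u\|x_\theta(u)-x_{2\theta}(u)\|\le29(\theta\varepsilon)^{1/3}+\sqrt{2\theta}\,\mathbb E_\sigma h(\delta).$$
By Lemma 3(i), $x_\theta\to x_0$ uniformly in $u$ as $\theta\to0$. Summing over $\theta=2^{-1},2^{-2},\dots$ yields
$$\mathbb E_\sigma\sup_u\|x_0(u)-x_1(u)\|\le C\big(\varepsilon^{1/3}+\mathbb E_\sigma h(\delta)\big).\tag{13}$$

(b) *A bound for $\kappa<\infty$.* For $p\in\Gamma$, let $W_j(p)=\sum_ip_i\nabla\ell_{ij}(X(p,\nu^1))$. These vectors do not depend on $\sigma$. Lemma 3(iii), with $x=x_1(u)$ and $y=x_0(u)$, gives
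$$\sup_u\|x_0(u)-x_1(u)\|\le\sup_p\Big\|\frac1{2N}\sum_j\sigma_jW_j(p)\Big\|+h(\delta).\tag{14}$$

Put $\bar\ell_i=\frac1{2N}\sum_j\ell_{ij}$ and $D_i(x)=(2N\kappa)^{-1/2}(\nabla\ell_{ij}(x))_j$, so that $\|D_i(x)\|\le1$. Cocoercivity of the gradient of a smooth convex function gives
$$\langle\nabla\bar\ell_i(x)-\nabla\bar\ell_i(\tilde x),x-\tilde x\rangle\ge\|D_i(x)-D_i(\tilde x)\|^2.$$
Let $K'$ be the set of pairs $(x,\zeta)$ with $x=X(p,\nu^1)$ and $\zeta=\sum_ip_iD_i(x)$ for some $p\in\Gamma$. On $K'$ define
$$T_i(x,\zeta)=\big(\nabla\bar\ell_i(x),\ \zeta-2D_i(x)\big).$$
The inner product in Definition 1 is at least $\|D_i(x)-D_i(\tilde x)-\zeta+\tilde\zeta\|^2$, so $T_i$ is monotone. Moreover, $\|T_i\|\le\sqrt{10}$ and $\sum_ip_iT_i(x,\zeta)=-(x,\zeta)$. Theorem 5 gives $w(K')\le\sqrt{20\ln m}$.

Hence the set of arrays $(W_j(p))_j$ has width at most $C\sqrt{N\kappa\ln m}$. The same holds for the set of matrices with columns $W_j(p)-W_{N+j}(p)$, $j\le N$, whose norms are at most $2\sqrt N$. Lemma 2(iv) and (14) yield
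$$\mathbb E_\sigma\sup_u\|x_0(u)-x_1(u)\|\le C\sqrt{\kappa\varepsilon}+\mathbb E_\sigma h(\delta).\tag{15}$$

(c) *Passage to the true problem.* When the pooled sample is random, $(x_0,x_1)$ has the same distribution as $(\hat x_N(\cdot,t),\hat x_{2N}(\cdot,t))$. By (11), (13), and (15),
$$\mathbb E\sup_u\|\hat x_N(u,t)-\hat x_{2N}(u,t)\|\le C\rho.$$
Doubling $N$ multiplies $\rho$ by at most $2^{-1/4}$. By the strong law of large numbers and the common Lipschitz bound, the sample averages converge almost surely to the $g_i$, uniformly on the unit ball. Lemma 3(i) therefore gives $\hat x_{2^kN}(u,t)\to x(u,t)$ uniformly in $u$, almost surely. Summing the last display over $N,2N,4N,\dots$ proves the theorem. □

**Corollary 10.** *Assume (A1)–(A4). Run Algorithm 4 from any initial multiplier, which may depend on the sample. Then*
$$\mathbb E\sup_k\|\hat x^{(k)}-x(\hat u^{(k)},t)\|\le C\rho.$$
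*Moreover, there is a random variable $\Xi$ with $\mathbb E\,\Xi\le16\sqrt\varepsilon$ such that*
$$F(\hat x^{(k)})-\min F\le\Delta_k+\Xi\quad\text{for all }k.$$
*The minimizer of $\hat F_N$ has optimality gap at most $\Xi$ in (1).*

*Proof.* The first claim follows from Theorem 9. Let $x^*$ minimize $F$, and put
$$\Xi=V_N+\max_i|\hat g_{N,i}(x^*)-g_i(x^*)|.$$
Since $\|x^*\|\le1$, we have $|f_i(x^*,\omega)-g_i(x^*)|\le3$. By Hoeffding's inequality, the maximum has mean at most $3\sqrt{2\varepsilon}$. Theorem 7 then gives the bound on $\mathbb E\,\Xi$.

Jensen's inequality and Step 2 imply
$$\hat F_N(\hat x^{(k)})-\Delta_k\le\hat G_N(\hat x^{(k)},\hat u^{(k)},t)\le\hat G_N(x^*,\hat u^{(k)},t)\le\hat F_N(x^*).$$
Replacing $\hat F_N$ by $F$ at the two ends costs at most $\Xi$. The minimizer of $\hat F_N$ belongs to $\hat{\mathcal P}_N$ by its optimality condition, and its sample value is at most $\hat F_N(x^*)$. The same replacement proves the last claim. □

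*Remark 11.* A deterministic multiplier gives a smaller error, by the usual argument for one objective. At $x=x(u,t)$, choose a measurable subgradient of $\sum_ip_i\ell_i(\cdot,\omega)$ with mean $-x$. This is possible because subdifferentiation commutes with expectation for these convex functions [4, Chapter 7]. Use its sample average as $\xi$ in Lemma 3(iii). The variance bound and Hoeffding's inequality give
$$\mathbb E\|\hat x_N(u,t)-x(u,t)\|\le N^{-1/2}+3\sqrt{\varepsilon/t},$$
even when $\kappa=\infty$.

## 4. Examples and Lower Bounds

We give one example for each term of $\rho$. Both use a standard estimate, whose proof we include.

**Lemma 12.** *Take $M\ge1$ independent averages, each of $N$ independent uniform signs. With probability at least $1/11$, the largest is at least $c\min\{1,\sqrt{\ln(3M)/N}\}$.*

*Proof.* By the Paley–Zygmund inequality and symmetry, a sum of $k$ signs is at least $\sqrt k/2$ with probability at least $3/32>1/11$. Let $b=\min\{N,\max\{1,\lfloor\log_{11}M\rfloor\}\}$, and split the $N$ signs into $b$ blocks of size at least $N/(2b)$. Each average is then at least $\sqrt{b/(8N)}$ with probability at least $11^{-b}$. Either $b=1$ or $M\ge11^b$, and in both cases the claim follows. □

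*Example 1 (the multiplier selects a gradient error).* Fix an integer $s\ge1$ and a family $\mathcal C$ of $s$-element subsets of $I$, any two of which share at most $s/2$ elements. Let $u^A=\mathbf 1_A/s$, and let $\omega=(\omega_A)_{A\in\mathcal C}$ consist of independent uniform signs. For $x=(x_0,x_1,\dots,x_m)\in\mathbb R^{m+1}$, put
$$H_0(x,\omega)=\max_{A\in\mathcal C}\langle(\omega_A,u^A),x\rangle.$$
Take the Moreau envelope $\min_y\{H_0(y,\omega)+25s\|x-y\|^2\}$, and convolve it with a smooth probability density supported in the ball of radius $1/(100s)$ about the origin. The result $H$ is convex, infinitely differentiable, and $\sqrt2$-Lipschitz. Its gradient is $50s$-Lipschitz, and $|H(0,\omega)|\le1$. Therefore
$$\ell_i(x,\omega)=\tfrac1{50}H(x,\omega)-\tfrac{13}{25}x_i,\qquad i\in I,$$
satisfy (A1), (A2), and (A4) whenever $s\le\kappa$.

At $x^A=(0,u^A/2)$, the piece of $H_0$ indexed by $A$ exceeds every other piece by at least $1/(4s)$. Differences of pieces are $\sqrt6$-Lipschitz, so this piece remains the largest within distance $1/(10s)$ of $x^A$. The minimizer in the Moreau envelope lies within $\sqrt2/(50s)$ of its argument. It follows that, for every $\omega$,
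$$\nabla H(x,\omega)=(\omega_A,u^A)\qquad\text{if }\|x-x^A\|\le\frac1{20s}.\tag{16}$$

The coordinates $x^A_i$, $i\in A$, are equal. Thus
$$\nabla_xG(x^A,u^A,t)=\big(\tfrac12+\tfrac1{50}-\tfrac{13}{25}\big)(0,u^A)=0,$$
and $x(u^A,t)=x^A$ for every $t$.

Let $\bar\omega_A$ be the sample mean of $\omega_A$. If $\hat x_N(u^A,t)$ lies in the ball in (16), stationarity forces its zeroth coordinate to equal $-\bar\omega_A/50$. Consequently,
$$R_N(t)\ge\min\Big\{\frac1{20s},\ \frac1{50}\max_{A\in\mathcal C}|\bar\omega_A|\Big\}.\tag{17}$$

*Example 2 (the multiplier selects a value error).* Suppose that $t\le1$ and $\varepsilon\le1$, and put $a=\max\{t,\sqrt\varepsilon\}^{1/2}\le1$. On $\mathbb R$, take the pairs of losses
$$\ell_{i,\pm}(x,\omega)=\pm(ax+\omega_i),\qquad1\le i\le\lfloor m/2\rfloor,$$
where the $\omega_i$ are independent uniform signs. Add a zero loss if $m$ is odd. Assumptions (A1), (A2), and (A4) hold for every $\kappa$.

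Let $u$ give weight $1/2$ to each member of the $i$th pair. Then $x(u,t)=0$, while $\hat x=\hat x_N(u,t)$ solves
$$\hat x=-a\tanh\big((a\hat x+\bar\omega_i)/t\big).$$
By Lemma 12, with probability at least $1/11$ some $i$ has $\bar\omega_i\ge c_0\sqrt\varepsilon$, where $c_0\in(0,1]$ is absolute. For that $i$, either $a|\hat x|\ge c_0\sqrt\varepsilon/2$, or
$$|\hat x|\ge a\tanh\frac{c_0\sqrt\varepsilon}{2t}\ge a\tanh\frac{c_0\sqrt\varepsilon}{2a^2}\ge\frac{c_0\sqrt\varepsilon}{4a}.$$
Hence
$$\mathbb ER_N(t)\ge c\sqrt\varepsilon/a=c\min\{\sqrt{\varepsilon/t},\varepsilon^{1/4}\}.\tag{18}$$

**Theorem 13.** *Let $t>0$, $\kappa\in[1,\infty]$, $\varepsilon\le1$, and $m\ge\min\{\kappa^{3/2},N^{1/2}\}$. There is a problem satisfying (A1)–(A4), with infinitely differentiable losses and $n\le m+1$, for which $\mathbb ER_N(t)\ge c\rho$.*

*Proof.* Put $s_0=\min\{\kappa,\varepsilon^{-1/3}\}$, so that $1\le s_0\le m^{2/3}$. We choose $s$ and $\mathcal C$ in Example 1 as follows.

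If $m<4096$, take $s=1$ and let $\mathcal C$ consist of all singletons.

Otherwise take $s=\lfloor s_0\rfloor$ and $Q=\lfloor m/s\rfloor\ge\lfloor m^{1/3}\rfloor\ge16$. Form $s$ disjoint blocks of $Q$ indices, and consider the $Q^s$ sets having one index from each block. At most $2^sQ^{s/2}$ of them meet a given one in more than $s/2$ indices. Greedy selection therefore gives an admissible family with $|\mathcal C|\ge2^{-s}Q^{s/2}\ge Q^{s/4}$.

In both cases $s_0/256\le s\le s_0$ and $\ln(3|\mathcal C|)\ge cs\ln(3m)$. Also $\sqrt{s\varepsilon}\le1/s$. Inequality (17) and Lemma 12 give
$$\mathbb ER_N(t)\ge c\sqrt{s\varepsilon}\ge\frac c{16}\min\{\sqrt{\kappa\varepsilon},\varepsilon^{1/3}\}.$$
If $t>1$, the first term of $\rho$ is at least the second, and we are done. If $t\le1$, use Example 1 or Example 2, according to which term of $\rho$ is larger. □

*Remark 14.* The problems in Theorem 13 depend on $N$, and their unfavorable multipliers are chosen after seeing the sample. They are admissible initial multipliers, so the first bound of Corollary 10 is sharp in the same range. We do not claim that Step 4 generates them from a fixed start. Example 2 also shows that the order $\sqrt\varepsilon$ in Theorem 7 cannot be improved when $\varepsilon\le1$.

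## 5. Conclusions

For regularized convex Lipschitz losses with bounded noise, we have bounded the error of the SAA nonlinear Lagrange subproblem uniformly in the multiplier and independently of the dimension. The bound has the exact worst-case order when $\varepsilon\le1$ and $m\ge\min\{\kappa^{3/2},N^{1/2}\}$. In this range and without a smoothness bound, the order is $\varepsilon^{1/3}$ for $t\ge\varepsilon^{1/3}$, and it rises to $\varepsilon^{1/4}$ for $t\le\varepsilon^{1/2}$. Function values and the stopping test keep the order $\varepsilon^{1/2}$ for every $t$.

We have not determined the sharp rate for smaller $m$. It also remains open whether the multipliers generated from a fixed start can attain the cube-root rate.
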